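# A Sharp Entry-Time Condition for Root-n Estimation in the Left-Truncated Cox Cure Model with Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logistic/Cox mixture cure model with left-truncation, bounded covariates of unknown distribution, and normal error of known covariance $\Sigma$ in the latency covariates. We assume that entry and censoring are independent of the other variables and that follow-up is sufficient. Let $H$ be the log baseline cumulative hazard, $\beta$ the latency coefficient and $A^*$ the entry time. Suppose that $-\log P\{H(A^*)\le -u\}/u^2\to\lambda$. If $\lambda\beta^\top\Sigma\beta<2$, the cure parameter can be estimated at the root-$n$ rate, and no extrapolation function is needed. If $\lambda\beta^\top\Sigma\beta>2$ and the latency covariates are continuous, no estimator attains that rate, even when $\beta$ and $H$ are known. For thinner entry tails we determine the logarithm of the loss up to a constant factor, and with the exact constant when the log tail is regularly varying. One estimator attains all the upper bounds without knowing the entry distribution.

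## 1 Introduction

### 1.1 Literature Review

Lu and Ying (2004) developed estimating equations for transformation cure models, and Chen et al. (2017) treated cure data under left-truncation. Mismeasured covariates were handled with a corrected score by Ma and Yin (2008), and with simulation-extrapolation (SIMEX) by Bertrand et al. (2017) and Musta and Van Keilegom (2021).

Chen (2018) combined cure, left-truncation and measurement error. Theorem 2.1 of that paper states that a SIMEX estimator is asymptotically normal at the root-$n$ rate. It restricts neither the entry distribution nor the size of the error, but its condition (C7) supposes that the extrapolation function is exact. The later theory of Musta and Van Keilegom (2021) makes the same assumption. We ask how much of the root-$n$ conclusion any estimator can keep without (C7).

Truncation matters because cured subjects are always recruited, whereas uncured subjects may fail before entry. Without covariates, the root-$n$ theory of Woodroofe (1985) requires early entry to be frequent. With error-free covariates, the regression structure removes this requirement (Section 4). We show that, in the Cox case, normal measurement error brings back a requirement of a different form: the critical entry laws have log-normal type tails. To our knowledge, neither this boundary nor the rates beyond it were known.

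Several ingredients are borrowed. Unbiased correction of analytic functions goes back to Stefanski (1989), and the corrected Cox score to Nakamura (1992). Butucea and Taupin (2008) used weight functions to reach the root-$n$ rate in errors-in-variables regression. Our reduction of the lower bound to an inequality between functions follows the modulus and duality ideas of Donoho and Liu (1991) and Polyanskiy and Wu (2019). The constant 2 comes from a quantitative one-sided variant of the theorem of Hardy (1933). Chen, Gu and Kwon (2025) give lower bounds for regression on non-analytic functions of a noisy covariate. Those bounds do not apply here, where the dependence on the covariate is entire.

### 1.2 Notation and Models

Let $\pi^*=1$ for an uncured subject and $\pi^*=0$ for a cured one. For $x\in\mathbb R^p$, $z\in\mathbb R^q$ and $\theta=(\beta,\gamma)$, write
$$v=v(x)=e^{\beta^\top x},\qquad \kappa=\kappa(z)=e^{-\gamma^\top z}.$$
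Given $(X^*,Z^*)=(x,z)$, the model is
$$P(\pi^*=1\mid x,z)=\frac1{1+\kappa},\qquad P(T^*>t\mid \pi^*=1,x,z)=e^{-\Lambda(t)v},$$
where $\Lambda=e^H$ is unknown. This is the model of Chen (2018) with extreme value errors. Put $\widetilde T=T^*$ if $\pi^*=1$ and $\widetilde T=\infty$ otherwise.

Let $(T,A,X,Z)$ have the law of $(\widetilde T,A^*,X^*,Z^*)$ given $\widetilde T\ge A^*$, and let $C$ be the residual censoring time. We observe $n$ independent copies of $(Y,\delta,A,W,Z)$, where
$$Y=\min(T,A+C),\qquad \delta=I(T\le A+C),\qquad W=X+\eta,\quad \eta\sim N(0,\Sigma).$$

The results depend on the error and the entry law through
$$s=\beta^\top\Sigma\beta,\qquad G(y)=P\{\Lambda(A^*)\le y\},\qquad \Gamma(u)=-\log G(e^{-u})\in[0,\infty].$$
In this notation, Woodroofe's condition reads $\int_0^1dy/G(y)<\infty$. Throughout, $c$ and $K$ are positive constants that may change from line to line.

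### 1.3 Organization of This Paper

Section 2 gives the estimator and the theorems. Section 3 applies them to particular entry laws, and Section 4 discusses their scope. Conditions and proofs are in the appendices.

## 2 Main Results

### 2.1 Corrected Minimum Distance Estimator

A linear change of $X$ makes $\Sigma=I$ and $s=|\beta|^2$. We use these coordinates here and in the proofs. Let $R\ge1$ bound all coordinates on the covariate set $\mathcal X\times\mathcal Z$, and let $\tau$ be the upper endpoint of $T^*$.

Define
$$\mu(dx,dz)=P(X^*\in dx,\,Z^*\in dz,\,\pi^*=1)/P(\pi^*=0).$$
Then $\kappa\mu$ is the covariate law of the cured subjects. For a function $\psi(x,z)$ and $0\le t<\tau$, put
$$L_t(\psi)=\int\psi e^{-\Lambda(t)v}\,d\mu,\qquad L_{\rm c}(\psi)=\int\psi\kappa\,d\mu. \tag{1}$$

**Stage 1 (Weighting).** Call subject $i$ complete if $\delta_i=1$ or $Y_i\ge\tau$. For such a subject $T_i$ is known. Let $\widehat S(u)$ be the Kaplan–Meier estimator of $S(u)=P(C\ge u)$, computed from the pairs $(Y_i-A_i,1-\delta_i)$. Set $\widehat\omega_i=1/\widehat S\{\min(T_i,\tau)-A_i\}$ for complete subjects and $\widehat\omega_i=0$ for the others. Define
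$$\widehat g(t)=\frac1n+\frac1n\sum_{i=1}^n\widehat\omega_iI(A_i\le t,\,T_i=\infty).$$

**Stage 2 (Correction).** For a pair of multi-indices $\iota=(\alpha,l)$, let $\psi_\iota=x^\alpha z^l$. The Hermite polynomial $\mathrm{He}_\alpha$ satisfies $E\{\mathrm{He}_\alpha(W)\mid X\}=X^\alpha$. Put
$$\widehat L_{t,\iota}=\frac{\sum_i\widehat\omega_iI(A_i\le t<T_i<\infty)\mathrm{He}_\alpha(W_i)Z_i^l}{n\widehat g(t)},\qquad
\widehat L_{{\rm c},\iota}=\frac{\sum_i\widehat\omega_iI(T_i=\infty)\mathrm{He}_\alpha(W_i)Z_i^l}{n\widehat g(\infty)}.$$

**Stage 3 (Matching).** Let
$$\nu_\iota=e^{-|\alpha|^{2/3}}(\alpha!)^{-1/2}(2R)^{-|l|},\qquad h(u)=\sqrt u\,(4+|\log u|)^{-2}.$$
A candidate consists of a point $\theta\in\Theta$, a function $\Lambda$ as in (A2) of Appendix A, and a measure $\mu$ on $\mathcal X\times\mathcal Z$ with $\int\kappa\,d\mu=1$. Choose a candidate that minimizes, to within $1/n$,
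$$\sup_{t<\tau}h\{\widehat g(t)\}\sum_\iota\nu_\iota|\widehat L_{t,\iota}-L_t(\psi_\iota)|+\sum_\iota\nu_\iota|\widehat L_{{\rm c},\iota}-L_{\rm c}(\psi_\iota)|. \tag{2}$$
Its finite-dimensional component is the estimator $\widehat\theta=(\widehat\beta,\widehat\gamma)$.

The criterion is continuous under convergence of $\theta$, uniform convergence of $e^{-\Lambda}$ and weak convergence of $\mu$. The choice can therefore be made measurably from a countable dense set.

### 2.2 Theoretical Results

The upper bounds assume (A1)–(A4) of Appendix A. For the lower bounds, we fix $\beta$, $\Lambda$, $\Sigma$ and the laws of $A^*$ and $C$, subject to (A1)–(A3). Only $\gamma$ and the covariate density $f$ vary, subject to (A5). Call this family $\mathcal P$, and give it the metric $|\gamma_1-\gamma_2|+\|f_1-f_2\|_\infty$.

We call $r_n$ a *lower rate* if, for every nonempty open set $\mathcal N\subset\mathcal P$,
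$$\liminf_{n\to\infty}\ \inf_{\check\gamma}\ \sup_{P\in\mathcal N}P(|\check\gamma-\gamma|\ge r_n)\ge\tfrac12 .$$
The infimum is over all estimators. They may be randomized, and they may use the fixed quantities and the uncensored times $T_i$.

**Theorem 2.1.**

1. If $s\limsup_{u\to\infty}\Gamma(u)/u^2<2$, with the upper limit finite, then $\widehat\theta-\theta=O_P(n^{-1/2})$.
2. If $s\liminf_{u\to\infty}\Gamma(u)/u^2>2$, then $n^{-1/2}\exp\{c(\log\log n)^2\}$ is a lower rate for some $c>0$.

The rates beyond this boundary are described by
$$\Psi_n=\inf_{y>0}\Big\{\sqrt{y\log n}+\log\frac1{G(y)}\Big\},\qquad G_n=G(1/\log n).$$

**Theorem 2.2.**

1. For every entry law satisfying (A3), $\widehat\beta-\beta=O_P(n^{-1/2})$ and $\widehat\gamma-\gamma=O_P(n^{-1/2}e^{K\Psi_n})$. If $G>0$ on $(0,\infty)$, then also
$$\widehat\gamma-\gamma=O_P\{(nG_n)^{-1/2}(1+|\log G_n|)^2\}.$$
2. If $\Gamma(u)\ge u^{2+\varepsilon}$ for some $\varepsilon>0$ and all large $u$, then $n^{-1/2}e^{c\Psi_n}$ is a lower rate for some $c>0$.
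3. If $\Gamma$ is finite and regularly varying, and $\Gamma(u)/u^2\to\infty$, then $(nG_n^{1-\varepsilon})^{-1/2}$ is a lower rate for every $\varepsilon\in(0,1)$.

Under the assumptions of part 3, the effective sample size for $\gamma$ is $nG_n^{1+o(1)}$. Up to the $o(1)$, this is the number of subjects who enter before the baseline cumulative hazard reaches $1/\log n$.

The upper bounds are uniform over laws that share the constants in (A1)–(A4) and whose entry functions are at least a given $G$. For Theorem 2.1(1), $s$ must also be at most a fixed number satisfying the stated inequality. The lower bounds have the following pointwise consequence.

**Corollary 2.3.** If $r_n$ is a lower rate, then for any sequence of estimators, the laws at which $\check\gamma_n-\gamma=o_P(r_n)$ form a meagre subset of $\mathcal P$. In particular, under the assumption of Theorem 2.1(2), every estimator fails to be root-$n$ consistent on a dense subset of $\mathcal P$.

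The laws in $\mathcal P$ satisfy conditions (C1)–(C6) of Chen (2018). Hence (C7) cannot be removed from that paper's theorem by changing either the extrapolation function or the estimator.

## 3 Examples

Suppose that $H(t)=\log t+O(1)$ as $t\to0$. Write the minimax rate for $\gamma$, on a small open subset of $\mathcal P$, as $n^{-1/2}e^{D_n}$. Table 1 follows from Theorems 2.1 and 2.2.

**Table 1.** Minimax rates for the cure parameter.

| Entry law near zero | $D_n$ |
|---|---|
| Exponential, gamma or Weibull | $O(1)$ |
| $\log A^*$ normal with variance $\sigma_A^2$, and $s<4\sigma_A^2$ | $O(1)$ |
| The same law, and $s>4\sigma_A^2$ | $\asymp(\log\log n)^2$ |
| $P(A^*\le t)=\exp\{-(\log(1/t))^a\}$, $a>2$ | $\sim\frac12(\log\log n)^a$ |
| $P(A^*\le t)=\exp(-t^{-a})$, $a>0$ | $\asymp(\log n)^{a/(2a+1)}$ |
| $A^*$ bounded away from zero | $\asymp\sqrt{\log n}$ |

Exponential entry, used in the simulations of Chen (2018), violates Woodroofe's condition. Under our conditions it nevertheless allows root-$n$ estimation for every $\Sigma$. Under log-normal entry, the root-$n$ rate is lost once the standard deviation of $\beta^\top\eta$ exceeds twice that of $\log A^*$.

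## 4 Discussion

The loss requires both truncation and measurement error. Without truncation, $\Gamma=0$ and Theorem 2.1(1) applies. If $X$ is observed, a version of our estimator is root-$n$ consistent for every entry law satisfying (A3); see the end of Appendix B.

Our results concern proportional hazards latency. The upper bounds require entry and censoring to be independent of the covariates, which is stronger than the conditional independence in Chen (2018). They also require sufficient follow-up. We have not studied the computation or the limit distribution of $\widehat\theta$. The boundary case $s\Gamma(u)/u^2\to2$ remains open, as do the constants in the rows of Table 1 marked $\asymp$.

## Appendix A. Regularity Conditions

- **(A1)** The parameter $\theta$ lies in a known compact set $\Theta$, and $(X^*,Z^*)$ lies in a known compact set $\mathcal X\times\mathcal Z$. The matrix $\Sigma$ is known and positive definite.
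- **(A2)** For a known $\tau<\infty$, $\Lambda$ is an increasing homeomorphism of $[0,\tau)$ onto $[0,\infty)$, and $\Lambda=\infty$ from $\tau$ on. Also $P(C>\tau)\ge c_0>0$.
- **(A3)** The variables $A^*$, $C$, $\eta$ and the vector $(\widetilde T,X^*,Z^*)$ are mutually independent. There is a finite $y_*\ge1$ with $G(y_*)>0$.
- **(A4)** The covariance matrix of $X^*$ and the second moment matrix of $(Z^*,v(X^*))$ have eigenvalues at least $c_0$.
- **(A5)** The point $\theta$ is interior to $\Theta$, $\beta\ne0$, and $\mathcal X$ is convex with nonempty interior. The covariates have a density $f$ with respect to $dx\,Q(dz)$, bounded above and away from zero on $\mathcal X\times\mathcal Z$. Here $Q$ is a fixed probability measure on $\mathcal Z$ with $\int zz^\top dQ$ nonsingular.

Condition (A5) implies (A4) with a locally uniform constant. By (A1), all candidates have $v\in[v_-,v_+]\subset(0,\infty)$, and the masses of their measures are bounded above and away from zero.

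## Appendix B. Proofs of the Upper Bounds

For an entire function $\psi=\sum_\iota c_\iota\psi_\iota$, put $\|\psi\|=\sup_\iota|c_\iota|/\nu_\iota$. Since $\sum_\iota\nu_\iota R^{|\alpha|+|l|}<\infty$, we have $|\psi|\le K\|\psi\|$ on $\mathcal X\times\mathcal Z$.

For $0<a<1$, apply Cauchy's estimate with radii $\sqrt{\alpha_k/a}$ in $x_k$ and $2R$ in $z_k$. With Stirling's formula, it gives
$$\|\psi\|\le K_a\sup\big\{|\psi(x,z)|e^{-a|x|^2/2}:\ x\in\mathbb C^p,\ z\in\mathbb C^q,\ \max_k|z_k|\le2R\big\}. \tag{B.1}$$

In this appendix a bar marks the fitted candidate, and unmarked quantities are the true ones.

**Lemma B.1.** There is a random $d\ge n^{-1/2}$, with $d=O_P(n^{-1/2})$, such that for all $\psi$ and $0<t<\tau$,
$$|L_t(\psi)-\bar L_t(\psi)|\le\|\psi\|\,\Delta\{\Lambda(t)\},\qquad |L_{\rm c}(\psi)-\bar L_{\rm c}(\psi)|\le\|\psi\|\,d. \tag{B.2}$$
Here $\Delta(y)=d/h\{G(y)\}$, which is infinite when $G(y)=0$.

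*Proof.* Put $k(u)=u/h(u)$, $G_t=P(A^*\le t)=G\{\Lambda(t)\}$ and $\pi_0=P(T=\infty)\ge c$. Both $h$ and $k$ are increasing. Hence $h(\xi u)\le\xi h(u)$ and $k(\xi u)\le\xi k(u)$ for $\xi\ge1$.

First use the bounded weights $\omega_i$ obtained with $S$ in place of $\widehat S$. By (A3), $\widehat g(t)\widehat L_{t,\iota}$ then has mean $\pi_0G_tL_t(\psi_\iota)$, and $\widehat g(t)-1/n$ has mean $\pi_0G_t$. In one dimension,
$$E\,\mathrm{He}_j(x+\eta)^2=j!\sum_{i=0}^j\binom ji\frac{x^{2i}}{i!}\le j!\,e^{2|x|\sqrt j}.$$
Consequently,
$$\sum_\iota\nu_\iota\sup_{x,z}\big[E\{\mathrm{He}_\alpha(x+\eta)z^l\}^2\big]^{1/2}<\infty. \tag{B.3}$$

For independent copies $(\zeta_i,V_i)$ of a pair of real variables, symmetrization and Doob's inequality give
$$E\sup_t\Big|\frac1n\sum_i\zeta_iI(V_i\le t)-E\,\zeta I(V\le t)\Big|\le4(E\zeta^2/n)^{1/2}.$$
Note that $I(A\le t<T<\infty)=I(T<\infty)\{I(A\le t)-I(T\le t)\}$. On the set of $t$ with $2^{-j-1}<G_t\le2^{-j}$, only subjects with $G_{A}\le2^{-j}$ contribute, and these have probability at most $K2^{-j}$. Apply the maximal inequality on each such set. Summing, by (B.3) and $\sum_j2^{-j/2}/k(2^{-j-1})<\infty$, yields
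$$\sup_{t:\,G_t>0}\frac1{k(G_t)}\Big[\sum_\iota\nu_\iota\big|\widehat g(t)\widehat L_{t,\iota}-\pi_0G_tL_t(\psi_\iota)\big|+\big|\widehat g(t)-n^{-1}-\pi_0G_t\big|\Big]=O_P(n^{-1/2}). \tag{B.4}$$
The bracket vanishes almost surely where $G_t=0$.

By Bitouzé, Laurent and Massart (1999), the Kaplan–Meier error, multiplied by the survival function of the variable that censors it, is $O_P(n^{-1/2})$ in supremum norm, uniformly over distributions. Here that survival function is $P(T-A>u)\ge\pi_0$. With (A2), this gives $\max_i|\widehat\omega_i-\omega_i|=O_P(n^{-1/2})$. Restoring the estimated weights changes the left side of (B.4) by at most this maximum times a variable of bounded mean, by (B.3) and $\sum_j2^{-j}/k(2^{-j-1})<\infty$. So (B.4) holds for the estimated weights.

Next, $\widehat g(t)-1/n$ dominates the empirical proportion of complete cured subjects with $A\le t$, whose mean is at least $cG_t$. For the uniform empirical distribution function $\mathbb U_n$, we have $\sup_{u\le1}u/\{\mathbb U_n(u)+1/n\}=O_P(1)$. This follows by writing uniform order statistics as ratios of exponential partial sums and using the strong law. Hence $G_t\le\xi\widehat g(t)$ for all $t$, where $1\le\xi=O_P(1)$.

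Since $k(G_t)\le\xi k\{\widehat g(t)\}$ and $k\{\widehat g(t)\}\ge n^{-1/2}$, (B.4) shows that the first term of (2) is $O_P(n^{-1/2})$ at the truth. So is the second, by (B.3), the bound on the weights and $\pi_0\ge c$. The criterion is therefore $O_P(n^{-1/2})$ at the fitted candidate as well. The triangle inequality and $h(G_t)\le\xi h\{\widehat g(t)\}$ give (B.2). ∎

The rest of this appendix is deterministic. The function $\Delta$ is nonincreasing, $\Delta\ge d$, and $\Delta(y)\le Kd$ for $y\ge y_*$. We may assume that $d$ is smaller than any fixed constant.

**Lemma B.2.** Fix $a\in(0,1)$. Under (B.2), the following hold.

1. $|\bar\beta-\beta|\le Kd$.
2. There is an $\ell$ with $|\ell|\le K$ such that the signed measure $\sigma=\mu-e^{-\ell v}\bar\mu$ satisfies
$$\Big|\int\psi e^{-yv}d\sigma\Big|\le K\|\psi\|\Delta(y)\qquad\text{for all }\psi\text{ and all }y>0. \tag{B.5}$$
3. $|\bar\gamma-\gamma|\le Kd+K\max_\psi|\int\psi\,d\sigma|$, where $\psi$ ranges over the $q+1$ functions
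$$e^{-ax^\top x/2}\kappa z_1,\ \ldots,\ e^{-ax^\top x/2}\kappa z_q,\ \ e^{-ax^\top x/2}\kappa v. \tag{B.6}$$

*Proof of 1.* Let $J=\Lambda^{-1}[y_*,y_*+1]$ and $m_t(b)=L_t(xe^{b^\top x})/L_t(e^{b^\top x})$. By (1),
$$\int_J\{dL_t(x)-m_t(\bar\beta)\,dL_t(1)\}=\int_JL_t(v)\{m_t(\bar\beta)-m_t(\beta)\}\,d\Lambda(t).$$
The Jacobian of $m_t$ is the covariance matrix of $x$ under a bounded tilt of the covariate law, so it is at least $cI$ by (A4). Taking the inner product with $\bar\beta-\beta$ shows that the right side has norm at least $c|\bar\beta-\beta|$.

The left side vanishes when $L,m$ are replaced by $\bar L,\bar m$. This replacement changes it by $O(d)$. Indeed, $L_t(x)-\bar L_t(x)$ and $m_t(\bar\beta)-\bar m_t(\bar\beta)$ are $O(d)$ on $J$, and $\bar L_t(1)$ is bounded and monotone. The remaining term, $\int_Jm_t(\bar\beta)\,d\{L_t(1)-\bar L_t(1)\}$, is $O(d)$ after integration by parts, because $m_t(\bar\beta)$ is Lipschitz in $\Lambda(t)$.

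*Proof of 2.* For real $y$, put
$$F(y)=\int e^{-yv}d\mu,\qquad \bar F(y)=\int e^{-y\bar v}d\bar\mu.$$
Define $\Phi$ on $(0,\infty)$ by $\bar F'=-\Phi(\bar F)$. Then $\Phi'(\bar F)=-\bar F''/\bar F'\in[v_-,v_+]$.

For $y>0$, let $\bar y=\bar\Lambda\{\Lambda^{-1}(y)\}$. Using part 1 and (B.2) with $\psi=1$ and $\psi=v$,
$$|F(y)-\bar F(\bar y)|+|F'(y)-\bar F'(\bar y)|\le K\Delta(y).$$
Therefore $F'=-\Phi(F)+O(\Delta)$.

Choose $\ell$ by $\bar F(y_*+\ell)=F(y_*)$. It is bounded, because $-(\log\bar F)'\in[v_-,v_+]$ and both $\bar F(0)$ and $F(y_*)$ are of order one. The difference $D(y)=F(y)-\bar F(y+\ell)$ satisfies
$$D'(y)=-b(y)D(y)+O\{\Delta(y)\},\qquad b(y)\in[v_-,v_+],\qquad D(y_*)=0.$$
Integrating forwards gives $|D(y)|\le Kd$ for all $y\ge y_*$. Integrating backwards over a bounded interval, and using the monotonicity of $\Delta$, gives $|D(y)|\le K\Delta(y)$ for $y<y_*$. Thus $|\bar F(\bar y)-\bar F(y+\ell)|\le K\Delta(y)$ for all $y>0$.

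The function $e^{-\bar y\bar v}-e^{-(y+\ell)\bar v}$ has constant sign in $x$. Its $L^1(\bar\mu)$ norm is therefore at most $K\Delta(y)$. By part 1, $|e^{-(y+\ell)\bar v}-e^{-(y+\ell)v}|\le Kd$ uniformly in $y>0$. These two bounds and (B.2) give (B.5).

*Proof of 3.* Let $N=|(\bar\gamma-\gamma,\ell)|$, which we may assume positive. Put
$$\chi=\{(\bar\gamma-\gamma)^\top z-\ell v\}/N,\qquad \psi=e^{-ax^\top x/2}\chi.$$
Then $\kappa e^{-\ell v}=\bar\kappa e^{N\chi}$, so
$$L_{\rm c}(\psi)-\bar L_{\rm c}(\psi)-\int\psi\kappa\,d\sigma=\int\psi(e^{N\chi}-1)\bar\kappa\,d\bar\mu\ \ge\ cN\bar L_{\rm c}(\chi^2).$$
By (B.1), $\|\psi\|$ and $\|\chi^2\|$ are bounded. By (B.2) and (A4), $\bar L_{\rm c}(\chi^2)\ge L_{\rm c}(\chi^2)-Kd\ge c$. Finally, $\psi\kappa$ is a combination of the functions (B.6) with bounded coefficients. ∎

It remains to bound $M(0)$, where $M(y)=\int\psi e^{-yv}d\sigma$ and $\psi$ is one of the functions (B.6).

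**Proof of Theorem 2.1(1).** Choose $\lambda>0$ and $a<1$ such that $\Gamma(u)\le K+\lambda u^2$ for $u\ge0$ and $\lambda s<2a$. Put
$$M_j(y)=\int\psi v^je^{-yv}d\sigma,\qquad P_j(y)=\sum_{i=0}^j\frac{y^iM_i(y)}{i!},\qquad y_j=e^{-j/\lambda}.$$
Then $P_j(0)=M(0)$ and $P_j'(y)=-y^jM_{j+1}(y)/j!$. Since $|M_j|\le Kv_+^j$, we have $P_j(y_j)\to M(0)$. Moreover,
$$P_j(y_j)-P_{j-1}(y_{j-1})=\frac{y_j^jM_j(y_j)}{j!}+\int_{y_j}^{y_{j-1}}\frac{y^{j-1}M_j(y)}{(j-1)!}\,dy.$$
Summing and applying (B.5),
$$|M(0)|\le Kd+K\sum_{j\ge1}y_{j-1}^j\,\|\psi v^j\|\,\Delta(y_j).$$

For complex $x$, $|e^{-ax^\top x/2}|e^{-a|x|^2/2}=e^{-a|\operatorname{Re}x|^2}$. So (B.1) gives
$$\|\psi v^j\|\le Ke^{(j+1)^2s/(4a)}.$$
Also $\Delta(y_j)\le Kd\,j^4e^{j^2/(2\lambda)}$ and $y_{j-1}^j=e^{-j(j-1)/\lambda}$. The $j$th term is thus at most
$$Kd\exp\Big\{-j^2\Big(\frac1{2\lambda}-\frac s{4a}\Big)+Kj\Big\}.$$
This is summable because $\lambda s<2a$. Hence $|M(0)|\le Kd$, and Lemma B.2 completes the proof. ∎

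**Proof of Theorem 2.2(1).** The claim for $\widehat\beta$ is Lemma B.2(1). Let $j=\lceil\log n\rceil$ and $b=j/(e^2v_+)$. On $[0,b]$, $M$ differs from its Taylor polynomial $P$ of degree $j$ at zero by at most
$$K(v_+b)^{j+1}/(j+1)!\le K/n.$$
For $0<y\le y_*$ and large $n$, the extremal property of Chebyshev polynomials gives
$$|P(0)|\le\Big(\frac{\sqrt b+\sqrt y}{\sqrt b-\sqrt y}\Big)^j\max_{[y,b]}|P|\le e^{K\sqrt{y\log n}}\max_{[y,b]}|P|.$$
By (B.5),
$$|M(0)|\le Kd\,e^{K\sqrt{y\log n}}/h\{G(y)\}.$$
Taking $y=1/\log n$ gives the second bound for $\widehat\gamma$. For the first, use $1/h(u)\le K/u$ on $(0,1]$ and minimize over $y$. Restricting the infimum in $\Psi_n$ to $y\le y_*$ changes it by at most $|\log G(y_*)|$. ∎

**The error-free case.** If $X$ is observed, replace $\mathrm{He}_\alpha(W)$ by $X^\alpha$ and take $\nu_\iota=(2R)^{-|\alpha|-|l|}$. Then $\|\psi\|$ is bounded by the supremum of $|\psi|$ on a fixed polydisc, and Lemmas B.1 and B.2 hold with the same proofs. Applying (B.5) to $\psi e^{y_*v}$ at $y=y_*$ gives $|M(0)|\le Kd$.

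## Appendix C. Proofs of the Lower Bounds

### C.1 Reduction to an Inequality

Let $\phi$ be the $N(0,I)$ density. Choose a ball in $\mathcal X$, with centre $x_*$, on which the maximum $V$ of $v$ satisfies $V<2\min_{\mathcal X}v$. Define
$$\varpi(y,w)=G(y)e^{-Vy}\phi(w-x_*)\quad(0<y<\infty),\qquad \varpi(\infty,w)=\phi(w-x_*).$$
Let $\mathbb H=L^2(\varpi)$, where the point $y=\infty$ has unit mass. For $g\in\mathbb H$, put
$$B_g(x)=\int g(\infty,w)\phi(w-x)\,dw,\qquad U_g(x)=\int_0^\infty\!\!\int g(y,w)G(y)ve^{-yv}\phi(w-x)\,dw\,dy,$$
and $E_g=B_g+U_g$.

For complex $x$, $\int|\phi(w-x)|^2/\phi(w-x_*)\,dw=e^{|x-x_*|^2}$. If $\|g\|_{\mathbb H}\le1$, the Cauchy–Schwarz inequality therefore gives
$$|B_g(x)|\le e^{|x-x_*|^2/2},\qquad |U_g(x)|\le e^{|x-x_*|^2/2}|v|\Big\{\int_0^\infty G(y)e^{-(2\operatorname{Re}v-V)y}dy\Big\}^{1/2}. \tag{C.1}$$
Thus $B_g$ is entire, and $E_g$ is holomorphic on the connected open set
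$$\mathcal U=\{x\in\mathbb C^p:\ |\operatorname{Im}\beta^\top x|<\pi/2,\ \ 2\operatorname{Re}v(x)>V\}\supset\mathcal X.$$
Call $g$ *admissible* if $\|g\|_{\mathbb H}\le1$ and $\|E_g\|_{L^1(\mathcal X)}\le n^{-1/2}$.

**Lemma C.1.** Let $\epsilon_n\ge n^{-1/2}$. Suppose that, for large $n$, every admissible $g$ satisfies $\sup_{\mathcal X}|B_g|\le\epsilon_n$. Then every positive sequence $r_n=o(n^{-1/2}/\epsilon_n)$ is a lower rate.

*Proof.* Fix $(\gamma_0,f_0)\in\mathcal N$ and put $\mu_0=f_0/(1+\kappa_0)$. Choose $\gamma_1$ with $|\gamma_1-\gamma_0|=2r_n$, and let $\psi=(1-\kappa_0/\kappa_1)\mu_0$. Then $|\psi|\le Kr_n$.

By homogeneity, $\sup_{\mathcal X}|B_g|\le\epsilon_n(\|g\|_{\mathbb H}+\sqrt n\|E_g\|_{L^1(\mathcal X)})$ for every $g\in\mathbb H$. Now let $g$ depend on $z$ as well. For $g\in L^2(Q;\mathbb H)$,
$$\Big|\iint\psi B_g\,dx\,dQ\Big|\le Kr_n\epsilon_n\big(\|g\|_{L^2(Q;\mathbb H)}+\sqrt n\,\|E_g\|_{L^1(dx\,dQ)}\big).$$
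Apply the Hahn–Banach theorem on the subspace of pairs $(g,E_g)$. It gives $e\in L^2(Q;\mathbb H)$ of norm $o(n^{-1/2})$ and $D\in L^\infty$ of norm $o(1)$ such that, for all $g$,
$$\iint\psi B_g\,dx\,dQ=\langle e,g\rangle+\iint DE_g\,dx\,dQ. \tag{C.2}$$
Put $\mu_1=\mu_0-D$, and let $f_1$ be the density proportional to $(1+\kappa_1)\mu_1$. Then $(\gamma_1,f_1)\in\mathcal N$ for large $n$.

Under $(\gamma_i,f_i)$, the density of $(\Lambda(T),W,Z)$ is proportional to
$$\rho_i(y,w,z)=G(y)\int ve^{-yv}\phi(w-x)\mu_i\,dx,\qquad \rho_i(\infty,w,z)=\kappa_i\int\phi(w-x)\mu_i\,dx.$$
Since $\kappa_1\mu_1-\kappa_0\mu_0=\kappa_1(\psi-D)$, identity (C.2) says that $\rho_1-\rho_0$ equals $e\varpi$ for $y<\infty$ and $\kappa_1e\varpi$ for $y=\infty$.

The integral of $\phi(w-x)$ over the ball about $x_*$ is at least $c\phi(w-x_*)$, by symmetry. Hence $\rho_0\ge c\varpi$, and
$$\int(\sqrt{\rho_1}-\sqrt{\rho_0})^2\le\int(\rho_1-\rho_0)^2/\rho_0=o(1/n).$$
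Normalizing the densities costs only a constant factor. The conditional law of $(A,C)$ given $(T,W,Z)$ is the same under both hypotheses. The laws of the two samples are therefore at total variation distance $o(1)$, and Le Cam's two-point inequality completes the proof. ∎

### C.2 Two Analytic Lemmas

**Lemma C.2.** For each compact $\mathcal K\subset\mathcal U$, there are $c,K>0$ such that $\sup_{\mathcal K}|E_g|\le Kn^{-c}$ for all admissible $g$.

*Proof.* By (C.1), the functions $E_g$ are locally uniformly bounded on $\mathcal U$. Consider the polydisc of radius $r$ about $x_*$, and the real cube that it contains. Expansion in Legendre polynomials bounds a polynomial of degree $j$ on the polydisc by $K_p^{j+1}r^{-p}$ times its $L^1$ norm on the cube, where $K_p$ depends only on $p$.

The Taylor remainder of $E_g$ after degree $j$ is at most $K(Kr)^{j+1}$ on the polydisc. For a small fixed $r$, it follows that
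$$|E_g|\le K(K_p^jn^{-1/2}+2^{-j})$$
there. Taking $j$ to be a small multiple of $\log n$ gives the bound $Kn^{-c}$ near $x_*$.

Hadamard's three-circles theorem, applied on complex lines, transfers such a bound from a ball to any larger concentric ball with closure in $\mathcal U$, with a smaller $c$. Finitely many chains of balls cover $\mathcal K$. ∎

**Lemma C.3.** Let $a_2>a_1>0$ and $N>0$. Suppose that $F$ is entire, $|F(\zeta)|\le e^{a_1|\zeta|^2}$ on $\mathbb C$, and $|F(\zeta)|\le e^{-a_2\zeta^2}$ on $[0,N]$. Then $|F(0)|\le e^{-cN^2}$, where $c>0$ depends only on $a_1$ and $a_2$.

*Proof.* Put $b=a_2-a_1$. On the upper half of the unit disc, consider the subharmonic function
$$N^{-2}\log|F(N\sqrt\xi)|+a_1\operatorname{Re}\xi.$$
It is at most $0$ on $[-1,0]$, at most $-b\xi$ on $[0,1]$, and at most $2a_1$ on the arc. By the maximum principle, it is dominated by the bounded harmonic function
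$$\frac b\pi\operatorname{Im}\{\xi(\log\xi-i\pi)\}+(2a_1+b)\frac2\pi\arg\frac{1+\xi}{1-\xi}.$$
The argument in the last term is at most $2|\xi|$. For $0<r<1$ and $0\le t\le\pi/2$, we obtain
$$N^{-2}\log|F(N\sqrt r\,e^{it})|\le(b/\pi)\,r\log r\,\sin2t+Kr.$$
On the rest of the circle, the left side is at most $a_1r$. The sub-mean-value inequality gives
$$N^{-2}\log|F(0)|\le\frac{b}{2\pi^2}\,r\log r+Kr,$$
which is negative for a small fixed $r$. ∎

### C.3 Completion of the Proofs

Let $g$ be admissible and $x_0\in\mathcal X$. Put
$$u_0=\beta^\top x_0,\qquad x(u)=x_0+(u-u_0)\beta/s,\qquad B(u)=B_g\{x(u)\}.$$
Then $v\{x(u)\}=e^u$. By Lemma C.1, it suffices to bound $B(u_0)$ uniformly in $g$ and $x_0$. From (C.1),
$$\log|B(u)|\le|u|^2/(2s)+K(1+|u|),\qquad u\in\mathbb C. \tag{C.3}$$

Let $V_1=\max(V,1)$. On the half-plane $\operatorname{Re}v\ge V_1$, (C.1) bounds the subharmonic function $\log|E_g\{x(\log v)\}|$ by $K(1+\log^2|v|)$. On the boundary segment $V_1+i[-1,1]$, Lemma C.2 bounds it by $K-c\log n$. Its growth is sublinear, so it is dominated by the Poisson integral of these boundary bounds. Seen from a real point $v\ge2V_1$, the segment has harmonic measure at least $c/v$. Hence
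$$\log|E_g\{x(\log v)\}|\le K\log^2v-c(\log n)/v,\qquad v\ge2V_1.$$

Define
$$\Omega(v)=\inf_{y>0}\{yv-\log G(y)\}.$$
For $v\ge2V_1$, the integral in (C.1) is at most $e^{-\Omega(v)}$. Since $B_g=E_g-U_g$, we conclude that for real $u\ge\log(2V_1)$,
$$|B(u)|\le\exp\Big\{\frac{u^2}{2s}+Ku-\frac{\Omega(e^u)}2\Big\}+\exp\{Ku^2-ce^{-u}\log n\}. \tag{C.4}$$
Splitting the infimum at $y=e^{-(1-\epsilon)u}$ also gives
$$\Omega(e^u)\ge\min[e^{\epsilon u},\Gamma\{(1-\epsilon)u\}],\qquad0<\epsilon<1. \tag{C.5}$$

**Proof of Theorem 2.1(2).** By (C.5), there is a $\lambda>2/s$ such that $\Omega(e^u)\ge\lambda u^2$ for large $u$. Choose
$$\frac1{2s}<a_1<a_2<\frac\lambda2-\frac1{2s},\qquad N=\tfrac12\log\log n.$$
For $u\le u_0+N$ and large $n$, the second term of (C.4) is at most $\exp(-c\sqrt{\log n})$. By (C.3) and (C.4), the function $F(\zeta)=B(u_0+\zeta)/K$ then satisfies the hypotheses of Lemma C.3 for a suitable $K$. Hence $|B(u_0)|\le Ke^{-c(\log\log n)^2}$. Apply Lemma C.1 and decrease $c$. ∎

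For the other two lower bounds, let $J$ be a real interval, and let $\mathfrak g_J$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. It equals $\log|\xi+\sqrt{\xi^2-1}|$, where $\xi$ is the affine coordinate sending $J$ to $[-1,1]$. Suppose that $|B|\le e^{-D}$ on $J$ and $|B|\le e^M$ on the ellipse $\{\mathfrak g_J=b\}$, where $D,M\ge0$ and $b>\mathfrak g_J(u_0)$. The maximum principle gives
$$\log|B(u_0)|\le-D\{1-\mathfrak g_J(u_0)/b\}+M. \tag{C.6}$$

**Proof of Theorem 2.2(2).** On $(0,\infty)$, the function $\Omega$ is finite, concave and nondecreasing. By (C.5), $\Omega(e^u)\ge cu^{2+\varepsilon}$ for large $u$. So there is $N=N_n\to\infty$ with $e^N\Omega(e^N)=\log n$.

Take $J=[N-1,N]$. Since $\Omega(v/e)\ge\Omega(v)/e$, (C.4) allows $D=c\,\Omega(e^N)$. We have $\mathfrak g_J(u_0)=\log N+O(1)$. With $b=(1+\varepsilon/3)\log N$, (C.3) allows
$$M=KN^{2+2\varepsilon/3}=o\{\Omega(e^N)\}.$$
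Thus (C.6) gives $\log|B(u_0)|\le-c\,\Omega(e^N)$.

For every $y>0$, $\sqrt{y\log n}\le ye^N+\Omega(e^N)$, and so $\Psi_n\le2\Omega(e^N)$. Also $\Psi_n\to\infty$ and $\Psi_n=O(\sqrt{\log n})$. Apply Lemma C.1 with $\epsilon_n=e^{-c\Psi_n}$ and decrease $c$. ∎

**Proof of Theorem 2.2(3).** Let $N=\log\log n$, fix a small $\epsilon>0$, and take $J=[(1-2\epsilon)N,(1-\epsilon)N]$. On $J$ we have $e^{-u}\log n\ge e^{\epsilon N}$, whereas $\Gamma$ grows at most polynomially. By (C.4) and (C.5), we may take
$$D=\tfrac12\Gamma\{(1-3\epsilon)N\}-KN^2.$$
The value $\mathfrak g_J(u_0)$ is bounded in $n$. With $b=\mathfrak g_J(u_0)/\epsilon$, (C.3) allows $M=K_\epsilon N^2=o\{\Gamma(N)\}$.

If $\Gamma$ has index $\alpha$, then (C.6) gives
$$\log|B(u_0)|\le-\big\{\tfrac12(1-\epsilon)(1-3\epsilon)^\alpha+o(1)\big\}\Gamma(N).$$
Since $e^{-\Gamma(N)}=G_n$ and $\epsilon$ is arbitrary, Lemma C.1 gives the result. ∎

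**Proof of Corollary 2.3.** Let $\mathcal F_j$ be the set of laws in $\mathcal P$ such that $P(|\check\gamma_n-\gamma|>r_n/2)\le1/4$ for all $n\ge j$. For fixed $n$, the law of the sample is continuous in total variation on $\mathcal P$. This probability is therefore lower semicontinuous, and $\mathcal F_j$ is closed. Its interior is empty, because $r_n$ is a lower rate.

Every law at which $\check\gamma_n-\gamma=o_P(r_n)$ lies in the meagre set $\bigcup_j\mathcal F_j$. Since $\mathcal P$ is an open subset of a complete metric space, the complement of this set is dense by Baire's theorem. ∎

## References

Bertrand, A., Legrand, C., Carroll, R. J., de Meester, C. and Van Keilegom, I. (2017). Inference in a survival cure model with mismeasured covariates using a simulation-extrapolation approach. *Biometrika*, 104, 31–50.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 35, 735–763.

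Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44, 393–421.

Chen, C.-M., Shen, P.-S., Wei, J. C.-C. and Lin, L. (2017). A semiparametric mixture cure survival model for left-truncated and right-censored data. *Biometrical Journal*, 59, 270–290.

Chen, J., Gu, J. and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

Chen, L.-P. (2018). Semiparametric estimation for cure survival model with left-truncated and right-censored data and covariate measurement error. arXiv:1812.11973.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 633–667.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8, 227–231.

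Lu, W. and Ying, Z. (2004). On semiparametric transformation cure models. *Biometrika*, 91, 331–343.

Ma, Y. and Yin, G. (2008). Cure rate model with mismeasured covariates under transformation. *Journal of the American Statistical Association*, 103, 743–756.

Musta, E. and Van Keilegom, I. (2021). A simulation-extrapolation approach for the mixture cure model with mismeasured covariates. *Electronic Journal of Statistics*, 15, 3708–3742.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics*, 48, 829–838.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18, 4335–4358.

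Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Annals of Statistics*, 13, 163–177.
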